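# A Superlinear Rate and a Nearly Matching Lower Bound for Convex Constrained Optimization under Error Bound Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin, Ma, Nadarajah and Soheili solve smooth convex programs with $m$ constraints under a linear error bound in a number of iterations proportional to $\kappa\ln^3(1/\epsilon)$. Here $\kappa$ is the Lipschitz constant times the error bound constant. We study how far this can be reduced when an oracle call returns all function values, their derivatives along one direction, and one weighted sum of gradients. Let $\ell$ be the logarithm of the inverse relative accuracy. For affine functions on any closed convex set and $\ell\le\kappa^2$, we show that $O((\kappa\ell)^{2/3}\ln(2m\kappa))$ calls suffice, so convergence is superlinear in this range. The method needs neither the optimal value, the error bound constant, a Slater point, nor a unique solution. The bound extends to smooth functions with an additive term independent of $\epsilon$. For large $\kappa$ and $2\ln\kappa\le\ell\le\kappa^2$, every randomized algorithm needs $\Omega((\kappa\ell)^{2/3})$ calls on some linear program. For affine functions, both bounds extend to Hölderian error bounds. The results concern oracle calls, not arithmetic cost.

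**Keywords** error bound condition · constrained convex optimization · oracle complexity · superlinear convergence

**Mathematics Subject Classification (2020)** 90C25 · 90C05 · 90C60

## 1 Introduction.

This paper concerns the convex program

$$f^*:=\min_{x\in X}\{f_0(x)\ \text{ s.t. }\ f_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where $X\subset\mathbb R^n$ is a known closed convex set and $m\ge1$. The error of a point $x\in X$ is

$$P(x):=\max\{f_0(x)-f^*,f_1(x),\dots,f_m(x)\}\ge0,$$

and $x$ is an *$\epsilon$-solution* if $P(x)\le\epsilon$. The solution set $X^*$ is assumed to satisfy, for some $G>0$ and $d\ge1$,

$$\operatorname{dist}(x,X^*)^d\le G\,P(x),\quad\forall x\in X.\tag{2}$$

Let $M$ bound the gradient norms and let $R$ bound the initial distance to $X^*$. We write

$$\kappa:=\frac{MG^{1/d}}{\epsilon^{1-1/d}},\qquad \ell:=\ln\frac{MR}{\epsilon},\qquad \ell_d:=\min\Big\{\ell,\frac d{d-1}\Big\}.\tag{3}$$

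The main case is $d=1$, which includes linear programming. There $\kappa=MG$ and $\ell_d=\ell$.

Lin, Ma, Nadarajah and Soheili [13] introduced a restarting level-set method that exploits (2) without knowing $G$, $d$ or $f^*$. For smooth functions, its iteration count contains the term $\kappa\sqrt{\ln(m+1)}\,\ln^3(1/\epsilon)$. Each iteration uses the values of all $f_i$ and weighted sums of their gradients. We ask how few such evaluations can suffice.

One might expect that at least one factor $\ell$ must remain when $d=1$, because a restart scheme pays a fixed price each time it halves the error. We show that it need not remain. The reason is that (2) measures the *largest* violation among finitely many smooth constraints, and this allows the work at different accuracy levels to be shared.

We prove the following results for the oracle defined in Section 3.

- **Affine functions.** For any $X$ and $d\ge1$, an $\epsilon$-solution can be found with $O(T\ln(2mT))$ calls, where $T=(\kappa\ell_d)^{2/3}+\ell$ (Theorem 1). The method is given $M$, $R$, $d$ and $\epsilon$. It needs neither $G$ nor $f^*$, and the constraints need not have a Slater point.
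- **Smooth functions.** For $L$-smooth functions and $d=1$, the same bound holds up to an additive term independent of $\epsilon$ (Theorem 2). This method is also given $L$.
- **Lower bound.** If $\kappa$ exceeds an absolute constant and $\epsilon\le R^{2d-1}/(MG^2)$, every randomized algorithm needs $\Omega(\min\{(\kappa\ell_d)^{2/3},\kappa^2\})$ calls on some affine instance (Theorem 3). This holds even if all parameters, $f^*$ and a Slater point are known.

For $d=1$, large $\kappa$ and $2\ln\kappa\le\ell\le\kappa^2$, the complexity of affine problems is therefore $(\kappa\ell)^{2/3}$, up to one factor $\ln(2m\kappa)$. Ignoring that factor, the best relative error after $N$ calls in this range is $\exp(-\Theta(N^{3/2}/\kappa))$.

Our methods use exact arithmetic and store a growing subspace. Between calls they solve an explicit convex problem that is more expensive than the projections used in [13].

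## 2 Related Work.

Two lines of research are relevant.

### 2.1 Constrained Optimization under Growth Conditions.

The method of [13] is motivated by the restart scheme of Renegar and Grimmer [15]. Later work on function constraints includes Zhang and Lan [19], Deng, Lan and Lin [7], and Lin and Zhang [14]. In particular, [7] treats Hölderian error bounds when $f^*$ is known. These methods use the individual constraint gradients in their subproblems. An oracle that returns all of those gradients reveals an affine problem in one call. We count weighted sums of gradients, which are what the smooth method of [13] uses. That paper charges $m+1$ gradients for each sum.

### 2.2 Matrix-Vector Complexity.

The closest upper bound is due to Karmarkar, O'Carroll and Sidford [11]. They solve matrix games between a ball and a simplex with $\tilde O(\epsilon^{-2/3})$ products. Kornowski and Shamir [12] proved a nearly matching deterministic lower bound, and Wu and Fang [18] treat randomized algorithms.

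For affine functions with $X=\mathbb R^n$ and known parameters, restarting [11] already gives the power $\kappa^{2/3}$. When $d=1$ it gives $\kappa^{2/3}\ell$, up to logarithms of $m$, $n$ and $\kappa$. Our main contribution is to replace $\ell$ by $\ell^{2/3}$ and to show that this is optimal.

For linear equations, superlinear convergence of conjugate gradients is classical, and the outlier analysis of Axelsson and Lindskog [2] yields a two-thirds power of the Frobenius condition number times $\ell$. That argument uses the spectrum of one fixed matrix. In (1), the relevant constraints and their weights may change at every accuracy level.

Lower bounds linear in $\ln(1/\epsilon)$ are known for sharp primal-dual problems [1] and for linear systems [8, 16]. They use Euclidean condition numbers, so they do not conflict with our results.

Several of our tools come from earlier work:

- exponential penalties, as in [17];
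- learning the matrix on a subspace and charging the cost to squared row norms, as in [11];
- the second-order inequality for multiplicative weights from [6];
- damping a step after observing its residual, as in [5];
- revealing a Gaussian matrix one block at a time, as in [3].

## 3 Preliminaries.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The closed ball of radius $r$ around $x$ is $B(x,r)$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 3.1 Assumptions.

**Assumption 1** The functions $f_0,\dots,f_m$ are convex and differentiable, and $\|\nabla f_i(x)\|\le M$ on $X$.

**Assumption 2** The set $X^*$ is nonempty and (2) holds. A point $x_0\in X$ with $\operatorname{dist}(x_0,X^*)\le R$ is given.

We also take $\ell\ge1$. Note that $P(x)\le M\operatorname{dist}(x,X^*)$ on $X$.

**Definition 1** A *call* with input $(x,u,y)\in X\times\mathbb R^n\times\mathbb R^{m+1}$ returns

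$$(f_i(x))_{i=0}^m,\qquad(\langle\nabla f_i(x),u\rangle)_{i=0}^m,\qquad\sum_{i=0}^my_i\nabla f_i(x).$$

A call corresponds to one forward and one reverse pass of automatic differentiation. For affine functions it amounts to three matrix-vector products.

When $G$ is unknown, we follow [13] and keep an incumbent. It is the candidate of least objective value among those with $\max_{i\ge1}f_i\le\epsilon$. Once any candidate is an $\epsilon$-solution, every later incumbent is one too. This is what "finding" an $\epsilon$-solution means below. No stopping certificate is claimed.

### 3.2 Localization.

The error bound survives intersection with a ball.

**Lemma 1** Suppose $\operatorname{dist}(\bar x,X^*)\le r$. Let $Y=X\cap B(\bar x,2r)$ and $Z=X^*\cap Y$. Then $\operatorname{dist}(x,Z)\le4\operatorname{dist}(x,X^*)$ for all $x\in Y$.

*Proof* Take $x^*\in X^*\cap B(\bar x,r)$. Let $\pi$ be the projection of $x$ onto $X^*$ and let $s=\|x-\pi\|$. The point $\pi'=(r\pi+sx^*)/(r+s)\in X^*$ satisfies

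$$\|\pi'-\bar x\|\le\frac{r(2r+s)+sr}{r+s}=2r,\qquad\|\pi'-x\|\le\frac{rs+3rs}{r+s}\le4s.\qquad\square$$

## 4 A Subspace Penalty Method.

Both upper bounds use one subroutine for affine functions. We allow an error $\delta$ in its hypotheses so that it also applies to linearizations.

Let $Y$ be compact and convex, and let $\bar x\in Y$. Let $\varphi_i(x)=\langle a_i,x\rangle-b_i$ with $\|a_i\|\le M$ for $i=0,\dots,m$. For a number $\varphi^*$, define

$$Q(x):=\max\{\varphi_0(x)-\varphi^*,\varphi_1(x),\dots,\varphi_m(x),0\}.$$

The subroutine receives $K\ge1$ and $0<\delta\le\epsilon_0$. We assume that there are a number $\varphi^*$ and a nonempty closed set $Z\subset Y$, both unknown, such that:

- **(H1)** On $Z$, we have $\varphi^*-\delta\le\varphi_0\le\varphi^*$ and $\varphi_i\le0$ for $i\ge1$.
- **(H2)** $\operatorname{dist}(x,Z)\le (K/M)(Q(x)+\delta)$ for all $x\in Y$.
- **(H3)** $Q(\bar x)\le\epsilon_0$.

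After a translation and a division of all function values by $M$, we may take $\bar x=0$ and $M=1$. Let $A$ have rows $a_1,\dots,a_m$ and let $b=(b_1,\dots,b_m)$. One call gives $a_0$ and $b$. Set

$$\Lambda:=1+\ln(mK),\qquad\eta:=\ln\frac{8\epsilon_0}\delta,\qquad\beta:=\frac1\Lambda\Big(\frac\eta{K^2}\Big)^{1/3},\qquad\omega:=(128K\Lambda\beta)^{-2}.\tag{4}$$

The method represents its iterate as $x=z/S$, where the penalty parameter $S$ increases. It maintains a subspace $V$ on which $A$ is known. The number $\tau_i$ relaxes constraint $i$ as more of $a_i$ becomes known.

The method also maintains the normal $v$ of an inequality valid on $Z$, and it rewards the iterate for violating that inequality. This reward cancels the cost of increasing $S$. The increments of $v$ are mutually orthogonal, so they add in squares, whereas the accompanying decreases of a potential add linearly. This difference produces the superlinear rate.

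---

**Algorithm 1: Subspace Penalty Method**

1. Set $V=\{0\}$, $z=v=0$, $\tau=0\in\mathbb R^m$, $S=\Lambda/\epsilon_0$ and $\Sigma=4\Lambda$.
2. Set $y_i=\exp(\langle a_i,z\rangle-Sb_i-\tau_i-2\Lambda)$ for $i=1,\dots,m$. Replace $V$ by $V+\operatorname{span}\{A^\top y\}$. Let $\Pi$ be the projection onto $V$ and $\Pi^\perp=I-\Pi$.
3. Set $S'=(1+\beta)S$. Compute a solution $z'$ of
$$\min_{z'\in S'Y}\ \sum_{i=1}^m\exp\big(\langle a_i,\Pi z'\rangle-S'b_i-\tau_i-2\Lambda\big)+\langle a_0-v,z'\rangle\quad\text{s.t.}\quad\tfrac12\|\Pi^\perp z'\|^2\le\tfrac1{32}.$$
Let $\nu\ge0$ be a multiplier of the last constraint. Let $y'_i$ be the $i$th exponential term at $z'$.
4. Set $w=\Pi^\perp z'$, $h=\Pi^\perp A^\top y'$ and $\rho=h-\nu w$. Set $U=\operatorname{span}\{h,w\}$ and $t_i=\|\operatorname{Proj}_Ua_i\|^2$.
5. Write $\Delta(\gamma)=\gamma\|\rho\|/(1+\gamma\beta)$. Choose the largest $\gamma\in(0,1]$ with $\Delta(\gamma)\le\omega\Sigma$ and $(1+\gamma\beta)S\le8\Lambda/\delta$.
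6. Update
$$S\leftarrow(1+\gamma\beta)S,\qquad z\leftarrow z+\gamma(z'-z),\qquad\tau\leftarrow\tau+\gamma t,$$
$$v\leftarrow v+\frac{\gamma\beta}{1+\gamma\beta}\rho,\qquad\Sigma\leftarrow\Sigma+\Delta(\gamma),\qquad V\leftarrow V+U.$$
7. If $S=8\Lambda/\delta$, return $z/S$. Otherwise go to Line 2.

---

By induction, $z,v\in V$ and $x=z/S\in Y$. The problem in Line 3 has a compact feasible set. The point $S'x$ satisfies its last constraint strictly, so $z'$ and $\nu$ exist.

An iteration needs two products with $A^\top$ and at most three with $A$, hence at most five calls. The spaces $U$ of different iterations are mutually orthogonal. Therefore

$$0\le\tau_i\le\|a_i\|^2\le1\tag{5}$$

throughout the run.

For the analysis we attach to each state a number $\sigma$, initially zero, such that

$$\langle v,\tilde x\rangle\le\sigma,\quad\forall\tilde x\in Z.\tag{6}$$

With $y$ given by the formula in Line 2, the potential is

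$$\Psi:=\|y\|_1+S(\varphi_0(x)-\varphi^*)-S(\langle v,x\rangle-\sigma).\tag{7}$$

A subscript $\gamma$ denotes the state that Line 6 would produce with step $\gamma$.

**Lemma 2** Suppose (6) holds. For every $\gamma\in[0,1]$, there is $\sigma_\gamma$ such that $(v_\gamma,\sigma_\gamma)$ satisfies (6) and

$$\Psi_\gamma\le\Psi-\tfrac14\Delta(\gamma),\qquad\|v_\gamma\|^2=\|v\|^2+\beta^2\Delta(\gamma)^2.$$

*Proof* The identity holds because $v\in V$ and $\rho\in V^\perp$. We prove the remaining claims in three steps.

**Step 1: Update the valid inequality.** Let $x'=z'/S'$ and $\bar b=b_0+\varphi^*$. By optimality in Line 3,

$$\zeta:=v-a_0-\Pi A^\top y'-\nu w$$

belongs to the normal cone of $Y$ at $x'$. Moreover, $v+\rho=a_0+A^\top y'+\zeta$. By (H1), every $\tilde x\in Z$ satisfies

$$\langle v+\rho,\tilde x\rangle\le\sigma':=\bar b+\langle y',b\rangle+\langle\zeta,x'\rangle.$$

Set $\sigma_\gamma=(\sigma+\gamma\beta\sigma')/(1+\gamma\beta)$. Then $(v_\gamma,\sigma_\gamma)$ is a convex combination of $(v,\sigma)$ and $(v+\rho,\sigma')$, so it satisfies (6).

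**Step 2: Estimate a full step with $v$ held fixed.** Write $y(\gamma)$ for the weights of the new state, and define

$$F(\gamma):=\|y(\gamma)\|_1+\langle a_0-v,z_\gamma\rangle-S_\gamma\bar b+S\sigma+\gamma\beta S\sigma'.$$

This function is convex, and $F(0)=\Psi$. Substitute $a_0-v=-\zeta-\Pi A^\top y'-\nu w$ and use

$$\ln(y_i'/y_i)=\langle a_i,\Pi z'-z\rangle-\beta Sb_i.$$

This gives

$$F(1)-F(0)=\|y(1)\|_1-\|y'\|_1-D-\nu\|w\|^2-S\langle\zeta,x'-x\rangle,\tag{8}$$

where $D:=\sum_i\big(y_i'\ln(y_i'/y_i)-y_i'+y_i\big)$. The last term of (8) is nonpositive because $\zeta$ is normal to $Y$ at $x'$.

Put $s_i=\langle a_i,w\rangle$. Since $w\in U$ and $\|w\|\le1/4$, we have $s_i^2\le t_i/16$. Also $t_i\le1$ and $1+s_i+s_i^2\ge3/4$. Hence

$$e^{s_i-t_i}\le(1+s_i+s_i^2)(1-t_i/2)\le1+s_i+\tfrac1{16}t_i-\tfrac38t_i\le1+s_i-\tfrac14t_i.$$

Because $y_i(1)=y_i'e^{s_i-t_i}$ and $\langle y',Aw\rangle=\langle h,w\rangle$, it follows that

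$$\|y(1)\|_1-\|y'\|_1\le\langle h,w\rangle-\tfrac14\langle y',t\rangle.\tag{9}$$

Fenchel's inequality gives $D\ge\sum_i\big(y_i'q_i-y_i(e^{q_i}-1)\big)$ for every $q\in\mathbb R^m$. Let $u=h/\|h\|$, with $u=0$ if $h=0$, and take $q_i=\ln(1+\langle a_i,u\rangle/2)$. We have $\langle y,Au\rangle=0$ because $A^\top y\in V$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$D\ge\tfrac12\|h\|-\tfrac14\sum_iy_i'\langle a_i,u\rangle^2\ge\tfrac12\|h\|-\tfrac14\langle y',t\rangle.\tag{10}$$

Combining (8)–(10) yields $F(1)-F(0)\le\langle\rho,w\rangle-\|h\|/2$.

**Step 3: Account for the change of $v$.** Since $\langle\rho,z_\gamma\rangle=\gamma\langle\rho,w\rangle$, we have

$$\Psi_\gamma=F(\gamma)-\frac{\gamma^2\beta}{1+\gamma\beta}\langle\rho,w\rangle.$$

Convexity of $F$ then gives

$$\Psi_\gamma-\Psi\le\frac{\gamma\langle\rho,w\rangle}{1+\gamma\beta}-\frac\gamma2\|h\|\le\frac\gamma{1+\gamma\beta}\Big(\langle\rho,w\rangle-\frac12\|h\|\Big).$$

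By complementary slackness, $\nu\|w\|^2=\nu\|w\|/4$. Therefore

$$\langle\rho,w\rangle-\tfrac12\|h\|\le-\tfrac14(\|h\|+\nu\|w\|)\le-\tfrac14\|\rho\|.\qquad\square$$

The next lemma is where the error bound enters.

**Lemma 3** Under (H1)–(H3), every state of Algorithm 1 satisfies $SQ(x)\le7\Lambda$ and $\Sigma\le216K\Lambda$.

*Proof* Join consecutive states by letting the step increase from zero to the value chosen in Line 5. Along the resulting path, $SQ(x)$ is continuous and $S\delta\le8\Lambda$.

Initially $SQ(x)\le\Lambda$ by (H3). Thus $\|y\|_1\le me^{-\Lambda}\le1$ and $\Psi\le2\Lambda$. Lemma 2 and the rule $\Delta\le\omega\Sigma$ imply that, along the whole path,

$$\Psi\le3\Lambda-\tfrac14\Sigma,\qquad\|v\|\le\beta\sqrt\omega\,\Sigma=\frac\Sigma{128K\Lambda}.\tag{11}$$

The second bound follows by induction from $\omega\Sigma^2+\Delta^2\le\omega(\Sigma+\Delta)^2$.

Consider a point of the path where $SQ(x)\le8\Lambda$. By (H2), $S\operatorname{dist}(x,Z)\le16K\Lambda$. By (6) and (11),

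$$S(\langle v,x\rangle-\sigma)\le\|v\|\,S\operatorname{dist}(x,Z)\le\Sigma/8.$$

Substituting in (7) and using (11) again gives

$$\|y\|_1+S(\varphi_0(x)-\varphi^*)+\Sigma/8\le3\Lambda.\tag{12}$$

In particular, $S(\varphi_0(x)-\varphi^*)\le3\Lambda$. On the other hand, (H1) gives

$$S(\varphi_0(x)-\varphi^*)\ge-S\operatorname{dist}(x,Z)-S\delta\ge-24K\Lambda.$$

Hence (12) implies $\|y\|_1+\Sigma/8\le27K\Lambda$. Using (5), $\ln K\le\Lambda-1$ and $\ln\Lambda\le\Lambda-1$, we obtain

$$S\varphi_i(x)=\ln y_i+\tau_i+2\Lambda\le\ln(27K\Lambda)+1+2\Lambda\le7\Lambda,\qquad i\ge1.$$

We have shown that $SQ(x)\le8\Lambda$ implies both conclusions of the lemma. So $SQ(x)$ never takes a value in $(7\Lambda,8\Lambda]$. By continuity, it stays at most $7\Lambda$. $\square$

**Proposition 1** Under (H1)–(H3), Algorithm 1 returns $x\in Y$ with $Q(x)\le\delta$ after $O(\Lambda(K\eta)^{2/3}+\eta)$ calls.

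*Proof* Every iteration except possibly the last either multiplies $S$ by $1+\beta$ or multiplies $\Sigma$ by $1+\omega$. The total growth of $S$ is at most $e^\eta$. By Lemma 3, the total growth of $\Sigma$ is at most $54K$. Since $1/\ln(1+s)\le1+1/s$, the number of iterations is at most

$$1+\eta\Big(1+\frac1\beta\Big)+\Big(1+\frac1\omega\Big)\ln(54K).\tag{13}$$

By (4), $\eta/\beta=\Lambda(K\eta)^{2/3}$ and $1/\omega=128^2(K\eta)^{2/3}$. At termination, $Q(x)\le7\Lambda/S<\delta$. $\square$

If the hypotheses fail, Algorithm 1 is still well defined. When we use it with guessed parameters, we interrupt it after (13) iterations and return the current point.

## 5 Affine Case.

We now state the first upper bound.

**Theorem 1** Suppose Assumptions 1 and 2 hold and all $f_i$ are affine. A deterministic algorithm given $x_0$, $M$, $R$, $d$ and $\epsilon$ finds an $\epsilon$-solution with

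$$O(T\ln(2mT))\ \text{ calls},\qquad T:=(\kappa\ell_d)^{2/3}+\ell.$$

If $d=1$ and $\ell\le\kappa^2$, this is $O((\kappa\ell)^{2/3}\ln(2m\kappa))$.

*Proof* **Step 1: Suppose a bound $\hat\kappa\ge\kappa$ is known.** Let $Y=X\cap B(x_0,2R)$, $Z=X^*\cap Y$, $\varphi_i=f_i$ and $\varphi^*=f^*$. Then $Q=P$ and (H1) holds.

Set $\epsilon^{(j)}=\epsilon e^{j\ell_d}$ and $J=\lceil\ell/\ell_d\rceil$, so that $P(x_0)\le MR\le\epsilon^{(J)}$. If $J>1$, then $\ell_d=d/(d-1)$. Lemma 1, (2) and the inequality $s^{1/d}\le1+s$ give, for $0\le j<J$ and $x\in Y$,

$$\operatorname{dist}(x,Z)\le4(G\epsilon^{(j)})^{1/d}\Big(1+\frac{P(x)}{\epsilon^{(j)}}\Big)=\frac{4\kappa e^{-j}}M\big(P(x)+\epsilon^{(j)}\big).$$

For $j=J-1,\dots,0$, run Algorithm 1 with

$$\epsilon_0=\epsilon^{(j+1)},\qquad\delta=\epsilon^{(j)},\qquad K=\max\{1,4\hat\kappa e^{-j}\}.$$

The first run starts at $x_0$, and each later run starts at the previous output. When $d=1$ there is a single run.

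By Proposition 1, the final output is an $\epsilon$-solution. Each run has $\eta=O(\ell_d)$, and $J\ell_d\le2\ell$. Summing a geometric series bounds the number of calls by

$$O\big(((\hat\kappa\ell_d)^{2/3}+\ell)\ln(2m\max\{1,\hat\kappa\})\big).$$

**Step 2: Remove the knowledge of $\kappa$.** Try $\hat\kappa=2^i\ell^{3/2}/\ell_d$ for $i=0,1,\dots$, and submit each output as a candidate. Trial $i$ costs $O(T_i\ln(2mT_i))$ calls, where $T_i=2^{2i/3}\ell$. The first trial with $\hat\kappa\ge\kappa$ has $T_i\le2T$. The costs again sum geometrically. $\square$

When $X=\mathbb R^n$ and $d=1$, the dependence on $\epsilon$ eventually disappears. The following bound covers the range $\ell>\kappa^2$.

**Proposition 2** In the setting of Theorem 1, suppose $X=\mathbb R^n$ and $d=1$. An exact solution can be computed with $O(1+\kappa^2\ln(2m))$ calls.

*Proof* Write $f_i(x)=\langle a_i,x\rangle-b_i$. Start with $V=\{0\}$ and repeatedly solve (1) restricted to $V$.

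If the restricted problem is infeasible, Farkas' lemma gives $y\ge0$ with $h:=A^\top y\in V^\perp$ and $\langle b,y\rangle<0$. Here $h\ne0$, because (1) is feasible.

Otherwise, the restricted problem has a solution and a multiplier $y\ge0$ with $h:=a_0+A^\top y\in V^\perp$. If $h=0$, this solution is optimal for (1), and we stop.

Whenever $h\neq0$, add it to $V$. A round costs two calls. After $N$ additions we have orthonormal vectors $u_1,\dots,u_N$ in the cone generated by $a_0,\dots,a_m$.

The standard bound on the expected maximum of Rademacher sums provides signs $s_j$ such that $u=\sum_js_ju_j$ satisfies

$$\max_{0\le i\le m}|\langle a_i,u\rangle|\le M\sqrt{2\ln(2m+2)}.$$

After reversing all signs if necessary, at least $N/2$ of them are positive. Let $u_+$ be the sum of the corresponding $u_j$. The function $\langle u_+,\cdot\rangle$ is bounded above on $X^*$, because each $\langle a_i,\cdot\rangle$ is. Thus, for $x^*\in X^*$ and $t\to\infty$,

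$$t\sqrt{N/2}-o(t)\le\operatorname{dist}(x^*+tu,X^*)\le GP(x^*+tu)\le t\kappa\sqrt{2\ln(2m+2)}.$$

Hence $N\le4\kappa^2\ln(2m+2)$. $\square$

## 6 Smooth Case.

For nonlinear functions we add one assumption.

**Assumption 3** For some $L>0$, all $i$, and all $x,x'\in X$,

$$f_i(x')\le f_i(x)+\langle\nabla f_i(x),x'-x\rangle+\tfrac L2\|x'-x\|^2.$$

We apply Algorithm 1 to linearizations of the $f_i$. Each product with the Jacobian or its transpose is one call at the linearization point. Conditional gradient steps [9] first reach a neighborhood of $X^*$. Within it, successive linearization converges quadratically, as in [4].

**Theorem 2** Suppose Assumptions 1–3 hold with $d=1$ and $\kappa=MG\ge1$. A deterministic algorithm given $x_0$, $M$, $L$, $R$ and $\epsilon$ finds an $\epsilon$-solution with

$$O\Big(\big[(\kappa\ell)^{2/3}+\ell+\kappa^{2/3}(1+LGR)\ln(2\kappa)\big]\ln(2m\kappa)\Big)\ \text{ calls}.$$

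*Proof* First suppose that $G$ is known. We maintain $\bar x\in X$ and $r\le R$ with $\operatorname{dist}(\bar x,X^*)\le r$, starting from $(x_0,R)$.

**Step 1: Halve $r$ while $r>1/(8LG)$.** Let $Y=X\cap B(\bar x,r)$, fix $x^*\in X^*\cap Y$, and put $\delta=r/(4G)$ and $u_0=\bar x$.

At step $k$, let $\varphi_i$ be the linearization of $f_i$ at $u_k$. Conditions (H1)–(H3) hold with starting point $u_k$ and

$$Z=\{x^*\},\qquad\varphi^*=\varphi_0(x^*)\le f^*,\qquad K=8\kappa,\qquad\epsilon_0=2Mr.$$

For (H2), note that distances in $Y$ are at most $2r=K\delta/M$.

Proposition 1 gives $s_k\in Y$ with $\varphi_0(s_k)\le f^*+\delta$ and $\varphi_i(s_k)\le\delta$ for $i\ge1$. This takes $O(\kappa^{2/3}\ln(2\kappa)\ln(2m\kappa))$ calls.

Set $u_{k+1}=u_k+\gamma_k(s_k-u_k)$ with $\gamma_k=2/(k+2)$. Assumption 3 gives

$$P(u_{k+1})-\delta\le(1-\gamma_k)(P(u_k)-\delta)+2Lr^2\gamma_k^2.$$

By induction, $P(u_k)\le\delta+8Lr^2/(k+2)$ for $k\ge1$. After $\lceil32LGr\rceil$ steps, $P(u_k)\le r/(2G)$. By (2), we may then replace $(\bar x,r)$ by $(u_k,r/2)$. All halvings together take $O(LGR)$ steps.

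**Step 2: Square $q:=4LGr$ once $q\le1/2$.** If $Mr\le\epsilon$, return $\bar x$. Otherwise linearize at $\bar x$ and set

$$Y=X\cap B(\bar x,2r),\qquad Z=X^*\cap Y,\qquad\varphi^*=f^*,\qquad\delta=\max\{2Lr^2,\epsilon/2\}.$$

On $Y$ we have $0\le f_i-\varphi_i\le\delta$. This gives (H1) and $P\le Q+\delta$. Lemma 1 gives (H2) with $K=4\kappa$. Condition (H3) holds with $\epsilon_0=Mr$, and $\epsilon_0\ge\delta$ because $\kappa\ge1$.

Algorithm 1 therefore returns a point with $P\le2\delta$. If $\delta=\epsilon/2$, we are done. Otherwise, the point is within $4LGr^2=qr$ of $X^*$. We take it as the new $\bar x$ and replace $r$ by $qr$, which replaces $q$ by $q^2$.

Each of these runs has $\eta\le\ln(16\kappa/q)$ and $\eta\le\ell+3$. We sum their costs in three groups.

- At most $1+\log_2\log_2(2\kappa)$ runs have $q>1/(2\kappa)$. Each has $\eta=O(\ln(2\kappa))$. Together they cost $O(\kappa^{2/3}\ln(2\kappa)\ln(2m\kappa))$.
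- In the other runs before the last, $\eta=O(\ln(1/q))$. The quantity $\ln(1/q)$ doubles from run to run. It is at most $\ell$, since $4Lr^2>\epsilon$ implies $1/q<R/(G\epsilon)\le e^\ell$.
- The last run has $\eta=O(\ell)$.

The last two groups cost $O((\kappa\ell)^{2/3}\ln(2m\kappa)+\ell)$ in total.

**Step 3: Remove the knowledge of $G$.** Run Steps 1 and 2 with the guesses $G=2^i/M$, $i=0,1,\dots$, and keep the incumbent. The schedule of radii depends only on the inputs and the guess, so the cost bounds also hold for incorrect guesses. The terms containing $\kappa^{2/3}$ sum geometrically. The term $\ell$ is paid $O(\ln(2\kappa))$ times. $\square$

## 7 Lower Bound.

We now show that neither exponent in $(\kappa\ell_d)^{2/3}$ can be reduced.

**Theorem 3** There are absolute constants $c,\kappa_0>0$ with the following property. Let $d\ge1$ and $M,G,R,\epsilon>0$ satisfy $\ell\ge1$, $\kappa\ge\kappa_0$ and $\epsilon\le R^{2d-1}/(MG^2)$. Set

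$$T_*:=\min\{(\kappa\ell_d)^{2/3},\kappa^2\}.$$

For every randomized algorithm making at most $cT_*$ calls, there is an affine instance satisfying Assumptions 1 and 2 on which it fails to output an $\epsilon$-solution with probability at least $1/2$.

The instance has $m,n=O(T_*)$ and a unique solution. The set $X$ is a ball, and may instead be $\mathbb R^n$ if $d=1$. The conclusion holds even if all parameters, $f^*$ and a strictly feasible point are given to the algorithm.

For $d=1$, the restriction on $\epsilon$ says $\ell\ge2\ln\kappa$.

The construction hides a null vector in a Gaussian matrix that has $k$ more rows than columns.

**Definition 2** Let $E$ and $F$ be Euclidean spaces with $\dim F=\dim E+k$, and let $0\ne q\in E$. Draw $\xi$ from the unit sphere of $E$ with density proportional to $|\langle q,\xi\rangle|^k$. Independently draw a standard Gaussian map $\Gamma:E\to F$, and set $W=\Gamma(I-\xi\xi^\top)$. The law of $(\xi,W)$ is denoted by $\mathcal D(E,F,q)$.

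The exponent $k$ is chosen to equal the excess dimension. This makes the family closed under conditioning on matrix-vector products. The three probabilistic facts that we need are Lemmas 4–6 in the Appendix.

**Proposition 3** There is an absolute constant $C\ge1$ with the following property. Let $N\ge k\ge32$ be integers and let $M,r>0$. For every randomized algorithm making at most $N/8$ calls, there is a linear program on $\mathbb R^N$ such that:

1. It has $2(N+k)$ constraints, gradients of norm at most $M$, and optimal value zero. The point $(0,\dots,0,2r)$ is strictly feasible.
2. Its unique solution $x^*$ satisfies $\|x^*\|\le r$, and
$$\|x-x^*\|\le\frac{CN^{3/2}}{kM}P(x),\quad\forall x\in\mathbb R^N.$$
3. With probability at least $1/2$, the output is at distance at least $re^{-Ck}$ from $x^*$.

*Proof* **Step 1: Construct the program.** Draw $(\xi,W)$ from $\mathcal D(\mathbb R^N,\mathbb R^{N+k},e_1)$. Let $B$ consist of the last $N-1$ columns of $W$. Set

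$$s=r\sqrt{\frac k{200N}},\qquad b=-sWe_1,\qquad u^*=\frac s{\xi_1}(\xi_2,\dots,\xi_N).$$

Since $W\xi=0$, we have $Bu^*=b$. In the variables $x=(u,t)$, consider

$$\min\ \frac M2t\quad\text{s.t.}\quad\frac M2\Big(\pm\frac{(Bu-b)_i}{5\sqrt N}-t\Big)\le0,\quad i=1,\dots,N+k.\tag{14}$$

The matrix $B$ is injective almost surely, so the unique solution is $x^*=(u^*,0)$.

Let $B_i$ denote the rows of $B$ and $B^\dagger$ its pseudoinverse. By Lemma 6, with probability at least $0.9$,

$$\frac r{200}\le\|u^*\|\le r,\qquad\max_i\|B_i\|\le5\sqrt N,\qquad\|B^\dagger\|\le\frac{120\sqrt N}k.\tag{15}$$

On this event, property 1 holds. The definition of $P$ gives

$$\frac M2|t|\le P(x),\qquad\frac{M\|Bu-b\|_\infty}{10\sqrt N}\le2P(x).$$

Together with $\|u-u^*\|\le\|B^\dagger\|\sqrt{2N}\,\|Bu-b\|_\infty$, these inequalities prove property 2.

**Step 2: Track what the algorithm knows.** Fix its internal randomness. First reveal $We_1$, and hence $b$. Each call can then be answered with three products with $W$ or $W^\top$. When the algorithm outputs $(\hat u,\hat t)$, also reveal $W(0,\hat u)$. There are at most $3N/8+2\le N/2$ products in all.

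We maintain subspaces $E_j\subset\mathbb R^N$ and $F_j\subset\mathbb R^{N+k}$ of codimension $j$, such that $W$ is known on $E_j^\perp$ and $W^\top$ is known on $F_j^\perp$. Let $W_j=\operatorname{Proj}_{F_j}W|_{E_j}$, and let $\xi^{(j)}$ be the normalized projection of $\xi$ onto $E_j$.

A new product is either already known or reduces to a product with $W_j$ or $W_j^\top$. In the latter case, reveal the pair of products described in Lemma 4. Remove the corresponding unit vectors $v_j$ and $y_j$ from $E_j$ and $F_j$.

By Lemma 4 and induction, the conditional law of $(\xi^{(j)},W_j)$ given the history is $\mathcal D(E_j,F_j,q_j)$. The vector $q_j$ is determined by the history.

**Step 3: Bound the progress.** Let $J$ be the final index. We have $E_1=e_1^\perp$ and $\xi^{(1)}=\pm(0,u^*)/\|u^*\|$. Since $(0,\hat u)\in E_J^\perp$,

$$\|\hat u-u^*\|^2\ge\|\operatorname{Proj}_{E_J}(0,u^*)\|^2=\|u^*\|^2\prod_{j=1}^{J-1}\big(1-\langle v_j,\xi^{(j)}\rangle^2\big).\tag{16}$$

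For a product with $W_j^\top$, the factor equals one. For a product with $W_j$, the vector $v_j$ is determined by the history. Lemma 5 then bounds the conditional expectation of the factor's negative logarithm by $(k+2)/(N/2-4)$.

The negative logarithm of the product in (16) thus has expectation at most

$$\frac N2\cdot\frac{k+2}{N/2-4}\le2k.$$

By Markov's inequality, the product is at least $e^{-20k}$ with probability at least $0.9$. So, with probability at least $0.8$, both (15) and $\|\hat u-u^*\|\ge re^{-10k}/200$ hold.

Averaging over the algorithm's randomness shows that some fixed instance satisfying (15) has property 3. $\square$

*Proof of Theorem 3* The restriction on $\epsilon$ is equivalent to

$$\ln\frac{R^d}{G\epsilon}=d(\ell-\ln\kappa)\ge\frac\ell2.\tag{17}$$

In particular, $\ell\ge\ln\kappa$. With $C$ from Proposition 3, define

$$\kappa_1=\frac{\kappa e^{-64C}}C,\qquad k=\Big\lfloor\min\Big\{\frac\ell{4C},\frac{32d}{d-1},\kappa_1^2\Big\}\Big\rfloor,\qquad N=\lfloor(\kappa_1k)^{2/3}\rfloor.$$

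If $\kappa_0$ is large enough, then $N\ge k\ge32$ and $N=\Theta(T_*)$.

Choose $r$ by $(3r)^d=G\epsilon e^{2Ck}$, and put $G_1=G/(3r)^{d-1}$. By (17), $r\le R$. Moreover,

$$MG_1=\kappa e^{-2Ck(d-1)/d}\ge C\kappa_1\ge\frac{CN^{3/2}}k.$$

The program of Proposition 3 therefore satisfies $\|x-x^*\|\le G_1P(x)$.

Take $x_0=0$ and $X=B(0,2r)$. On $X$ we have $\|x-x^*\|\le3r$, so

$$\|x-x^*\|^d\le(3r)^{d-1}G_1P(x)=GP(x).$$

For $d=1$ this holds on all of $\mathbb R^N$.

After at most $N/8$ calls, with probability at least $1/2$, the output $\hat x$ satisfies

$$P(\hat x)\ge\frac{re^{-Ck}}{G_1}=\frac{\epsilon e^{Ck}}3>\epsilon.\qquad\square$$

## 8 Conclusion.

For affine functions under a linear error bound and $\ell\le\kappa^2$, the term $\kappa\ln^3(1/\epsilon)$ in the complexity of [13] can be reduced to $(\kappa\ell)^{2/3}\ln(2m\kappa)$. Smooth nonlinear functions add a cost independent of $\epsilon$. For large $\kappa$ and $\ell\ge2\ln\kappa$, the lower bound shows that only the last logarithm could be removed from this term.

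For affine problems on $\mathbb R^n$ with large $\kappa$, the complexity then levels off at $\kappa^2$, up to a factor $\ln(2m)$. For affine problems with fixed $d>1$, Theorems 1 and 3 match up to one logarithm for all sufficiently small $\epsilon$.

We have not determined the exact dependence on $m$, or the complexity for general $X$ when $d=1$ and $\ell>\kappa^2$. It also remains open whether iterations as cheap as projected gradient steps can attain the superlinear rate.

## Appendix

This appendix proves the facts about $\mathcal D(E,F,q)$ used in Section 7.

**Lemma 4** Let $(\xi,W)\sim\mathcal D(E,F,q)$ with $\dim E\ge3$. Choose unit vectors $v\in E$ and $y\in F$ in one of two ways:

- (a) $v$ is fixed and $y=Wv/\|Wv\|$;
- (b) $y$ is fixed and $v=W^\top y/\|W^\top y\|$.

Let $E'=E\cap v^\perp$, $F'=F\cap y^\perp$ and $W'=\operatorname{Proj}_{F'}W|_{E'}$. Let $\xi'$ be the normalized projection of $\xi$ onto $E'$. Conditionally on $(Wv,W^\top y)$, the pair $(\xi',W')$ has law $\mathcal D(E',F',q')$ for some $q'\ne0$ determined by these products. In case (b), $\langle v,\xi\rangle=0$.

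*Proof* (a) Let $N=\dim E$ and write $\xi=(\alpha v+\xi')/\sqrt{1+\alpha^2}$. In the coordinates $(\alpha,\xi')$, the uniform measure on the sphere has density proportional to $(1+\alpha^2)^{-N/2}$. So $(\alpha,\xi')$ has density proportional to

$$|\langle q,\alpha v+\xi'\rangle|^k(1+\alpha^2)^{-(N+k)/2}.$$

Given $\xi$, the vector $z=Wv$ is centered Gaussian with covariance $(1+\alpha^2)^{-1}I$ in dimension $N+k$. Its density is proportional to

$$(1+\alpha^2)^{(N+k)/2}\exp\big(-(1+\alpha^2)\|z\|^2/2\big).$$

The powers of $1+\alpha^2$ cancel in the joint density.

Since $W\xi=0$, we have $W\xi'=-\alpha z$. The restriction of $W$ to $\{v,\xi'\}^\perp$ is standard Gaussian and independent of $z$. Hence

$$p:=\operatorname{Proj}_{E'}W^\top y=-\alpha\|z\|\xi'+p_\perp,$$

where $p_\perp$ is standard Gaussian in $\{v,\xi'\}^\perp$. Given $(\xi,z,p)$, the map $W'$ vanishes on $\xi'$ and is standard Gaussian on its orthogonal complement.

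Change variables from $(\alpha,p_\perp)$ to $p$. We have $\alpha=-\langle p,\xi'\rangle/\|z\|$ and $\|p\|^2=\alpha^2\|z\|^2+\|p_\perp\|^2$. The density of $(\xi',z,p)$ is therefore proportional to

$$|\langle q',\xi'\rangle|^k\,\|z\|^{-1}e^{-(\|z\|^2+\|p\|^2)/2},\qquad q':=\operatorname{Proj}_{E'}q-\frac{\langle q,v\rangle}{\|z\|}p.$$

The pair $(z,p)$ carries the same information as $(Wv,W^\top y)$. This proves (a).

(b) Given $\xi$, the vector $W^\top y$ is standard Gaussian in $\xi^\perp$. Its direction $v$ is uniform on the sphere of $\xi^\perp$, and its length is independent of $(\xi,v)$.

Thus $(\xi,v)$ has density proportional to $|\langle q,\xi\rangle|^k$ with respect to the uniform measure on orthonormal pairs. Given $W^\top y$, the vector $\xi'=\xi$ therefore has the required law, with $q'=\operatorname{Proj}_{E'}q$.

Given $(\xi,W^\top y)$, the map $\operatorname{Proj}_{F'}W$ is standard Gaussian on $\xi^\perp$. Its value at $v$ has a law that does not depend on $\xi$, and this value is independent of $W'$. Revealing it does not change the law of $(\xi',W')$.

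In both cases $\langle q',\xi'\rangle$ is a positive multiple of $\langle q,\xi\rangle$, so $q'\ne0$ almost surely. $\square$

The next two proofs use the following representation. We can write $\xi=g/\|g\|$, where $g$ has density proportional to $|\langle q,g\rangle|^ke^{-\|g\|^2/2}$. The squared component of $g$ along $q$ is $\chi^2_{k+1}$. The remaining components are independent standard Gaussians. We also use $\mathbb E[1/\chi^2_j]=1/(j-2)$ for $j>2$.

**Lemma 5** Let $\xi$ be as in Definition 2, with $N=\dim E>4$. For every fixed unit vector $v\in E$,

$$\mathbb E\big[-\ln(1-\langle v,\xi\rangle^2)\big]\le\frac{k+2}{N-4}.$$

*Proof* Choose a plane containing $q$ and $v$. Let $S_1$ and $S_2$ be the squared norms of the components of $g$ in this plane and in its orthogonal complement. They are independent, with laws $\chi^2_{k+2}$ and $\chi^2_{N-2}$. Since $\langle v,\xi\rangle^2\le S_1/(S_1+S_2)$,

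$$-\ln(1-\langle v,\xi\rangle^2)\le\ln(1+S_1/S_2)\le S_1/S_2.$$

Taking expectations proves the claim. $\square$

**Lemma 6** In Proposition 3, the matrix $B$ is injective almost surely, and (15) holds with probability at least $0.9$.

*Proof* The variable $\|u^*\|^2/s^2$ is a ratio of independent $\chi^2_{N-1}$ and $\chi^2_{k+1}$ variables. Its mean is at most $2N/k$, and the mean of its reciprocal is at most $2k/N$. By Markov's inequality, it lies in $[N/(200k),\,200N/k]$ with probability at least $0.98$. This gives the first condition in (15).

Each row of $B$ is no longer than the corresponding row of $\Gamma$. By Gaussian concentration, the second condition fails with probability at most $2Ne^{-8N}<0.01$.

Given $\xi$, the rows of $B$ are independent centered Gaussians whose covariance has eigenvalues $\xi_1^2,1,\dots,1$. Hence

$$B=\Gamma'\operatorname{diag}(|\xi_1|,1,\dots,1)\,O,$$

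where $O$ is orthogonal and $\Gamma'$ is a standard Gaussian $(N+k)\times(N-1)$ matrix independent of $\xi$. In particular, $B$ is injective almost surely, and

$$\|B^\dagger\|\le\|\Gamma'^\dagger\|+\|e_1^\top\Gamma'^\dagger\|/|\xi_1|.$$

By [10, Proposition 10.2], a standard Gaussian $(j+p)\times j$ matrix $\Gamma'$ with $j,p\ge2$ satisfies

$$\mathbb E\|\Gamma'^\dagger\|\le\frac{e\sqrt{j+p}}p,\qquad\mathbb E\|\Gamma'^\dagger\|_F^2=\frac j{p-1}.$$

Here $p=k+1$, so symmetry gives $\mathbb E\|e_1^\top\Gamma'^\dagger\|^2=1/k$. Also,

$$\mathbb E[\xi_1^{-2}]=1+\frac{N-1}{k-1}\le\frac{3N}k.$$

It follows that

$$\mathbb E\|B^\dagger\|\le\frac{e\sqrt{2N}}k+\frac{\sqrt{3N}}k\le\frac{6\sqrt N}k.$$

By Markov's inequality, the third condition fails with probability at most $0.05$. $\square$
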